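# Active Learning of Graph Halfspaces: A Short Proof of the Corrected Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the upper bound of Thiessen and Gärtner [2021] on the query complexity of learning geodesic halfspaces on weighted graphs. Its last term counts the minimal elements of a preorder but omits those that are tied. We count each group of tied elements once and prove the resulting bound for all connected weighted graphs in a few lines. The proof needs no iterative update of label sets: once a cut edge is known, a single batch of queries suffices. Our bound equals the published one on every graph that satisfies a covering assertion used in the original proof, in particular on all $S_2$ graphs. Some correction is unavoidable, as we construct unweighted graphs that violate both the published inequality and its treewidth corollary.

## 1 Introduction

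We study how many vertex labels a learner must query to identify a partition of a known graph $G$ into two geodesically convex sets. The main result of Thiessen and Gärtner [2021, Theorem 5] on this query complexity is the bound

$$\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+\max_{\{a,b\}\in E(G)}|W^*_{=ab}| \tag{A}$$

for weighted graphs. Here $h(G)$ is the minimum hull set size and $d(G)$ is the diameter. The set $W^*_{=ab}$, defined below, represents the vertices that a cut edge $\{a,b\}$ leaves undecided. For unweighted graphs, their Corollary 6 states in terms of the treewidth that

$$\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+2\,\mathrm{tw}(G). \tag{B}$$

With the published definitions, (A) is false in general, so we cannot prove it verbatim. The cause is the treatment of ties in $W^*_{=ab}$. Our contributions are as follows.

1. We give a short proof of (A) with ties counted once. It covers all connected weighted graphs and loses no constant factor (Theorem 1).
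2. We recover (A) verbatim wherever the covering assertion of the original proof is true, including on all $S_2$ graphs. If rays are defined by intervals instead of convex hulls, we obtain (A) on all connected weighted graphs (Corollary 2).
3. We refute (A) and (B) with one family of unweighted graphs (Theorem 4). In (B), the size of a largest $K_{2,k}$ minor is a valid substitute for the treewidth term (Proposition 3).

## 2 Convexity on graphs

All graphs $G=(V,E)$ are finite, undirected and connected, with at least one edge and positive edge weights. The *interval* $I(u,v)$ consists of the vertices on shortest $u$-$v$-paths. A set is *convex* if it contains the interval between any two of its vertices. The *convex hull* $\sigma(S)$ is the smallest convex superset of $S$, and we abbreviate $\sigma(\{u,v\})$ by $\sigma(u,v)$. A *halfspace* is a convex set with convex complement. A graph is $S_2$ if for any two distinct vertices some halfspace contains exactly one of them.

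A *hull set* is a set $S$ with $\sigma(S)=V$, and $h(G)$ is the smallest size of one. The *diameter* $d(G)$ is the largest number of edges on a shortest path. Logarithms are binary.

The unknown labelling $\lambda\colon V\to\{0,1\}$ has two convex classes, one of which may be empty. A set is *monochromatic* if it lies in one class. Since the classes are convex, the hull of a monochromatic set is monochromatic. A *cut edge* joins the two classes. The *query complexity* $\mathrm{qc}(G)$ is the smallest worst-case number of label queries with which a deterministic algorithm identifies the partition.

Following Thiessen and Gärtner [2021], the *ray* $a/b$ is the set $\{v\in V\mid a\in\sigma(b,v)\}$, and for an edge $\{a,b\}$ we put

$$\hat W_{=ab}=V\setminus\big(\sigma(a/b)\cup\sigma(b/a)\big),$$

$$W^*_{=ab}=\{v\in\hat W_{=ab}\mid \text{no } w\in\hat W_{=ab}\setminus\{v\}\text{ has } v\in(w/a)\cap(w/b)\}.$$

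## 3 Active learning of halfspaces

### 3.1 Upper bounds

Given an edge $\{a,b\}$, let

$$T(v)=\sigma(a,v)\cap\sigma(b,v).$$

We call the inclusion-minimal members of the family $\{T(v)\mid v\in\hat W_{=ab}\}$ the *minimal sets*, and denote their number by $\mu_{ab}$.

**Theorem 1.** *Every weighted graph $G$ satisfies*

$$\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+\max_{\{a,b\}\in E}\mu_{ab}.$$

*Proof.* Query a minimum hull set. If it is monochromatic, so is $V$, and we are done. Otherwise, take a shortest path between two of its vertices with different labels. Repeatedly query a middle vertex and keep the half whose ends differ. After at most $\lceil\log d(G)\rceil$ queries, a cut edge $\{a,b\}$ remains.

Every vertex $v$ has the label of $a$ or of $b$. Hence

$$\sigma(a,v)\ \text{ or }\ \sigma(b,v)\ \text{ is monochromatic.} \tag{1}$$

If $v\in a/b$, the second set contains both $a$ and $b$, so $\lambda(v)=\lambda(a)$. Thus all of $\sigma(a/b)$ has label $\lambda(a)$, and likewise all of $\sigma(b/a)$ has label $\lambda(b)$.

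Now query one vertex from each of the $\mu_{ab}$ minimal sets. For any remaining vertex $v\in\hat W_{=ab}$, the set $T(v)$ contains a minimal set and hence a queried vertex. It also contains $v$, and it is monochromatic by (1). So $\lambda(v)$ is known. ∎

This completes the proof of the upper bound. To compare it with (A), we isolate the covering assertion that the original proof attributes to the definition of $W^*_{=ab}$:

$$\text{every } v\in\hat W_{=ab}\text{ lies in }(w/a)\cap(w/b)\text{ for some } w\in W^*_{=ab}. \tag{C}$$

**Corollary 2.** *An edge $\{a,b\}$ satisfies $\mu_{ab}=|W^*_{=ab}|$ if and only if it satisfies* (C). *Inequality* (A) *holds*

1. *for every weighted graph whose edges all satisfy* (C),
2. *for every weighted $S_2$ graph, and*
3. *for every weighted graph if rays are redefined as $a/b=\{v\mid a\in I(b,v)\}$. In particular, it holds as published whenever all intervals are convex.*

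*Proof.* We have $w\in T(w)$, and $w\in\sigma(u,v)$ implies $\sigma(u,w)\subseteq\sigma(u,v)$. Therefore

$$v\in(w/a)\cap(w/b)\iff w\in T(v)\iff T(w)\subseteq T(v). \tag{2}$$

So $|W^*_{=ab}|$ counts the minimal sets that equal $T(w)$ for *exactly one* $w\in\hat W_{=ab}$. Assertion (C) says that every member of the family contains such a set, or equivalently that all minimal sets are of this kind. This gives the equivalence and item 1.

For item 2, let $v\ne w$. Some halfspace contains $a$ and exactly one of $v,w$, say $v$. Then $w\notin\sigma(a,v)$, so $T(v)\neq T(w)$. Thus there are no ties, and $\mu_{ab}=|W^*_{=ab}|$.

For item 3, replace each hull of two vertices by their interval, both in the rays and in $T$. Statement (1) remains true, and with it the proof of Theorem 1. So does (2), because $w\in I(u,v)$ implies $I(u,w)\subseteq I(u,v)$. There are again no ties, since $v$ is the unique vertex of $I(a,v)\cap I(b,v)$ farthest from $a$. ∎

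The published proof of (B) constructs a $K_{2,k}$ minor and then uses $k\le2\,\mathrm{tw}(G)$. This last inequality fails for $K_{2,5}$, which has treewidth two. The construction does yield the following bound.

**Proposition 3.** *If $G$ is unweighted and $k\ge 0$ is largest such that $K_{2,k}$ is a minor of $G$, then $\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+k$.*

### 3.2 Lower bounds

A minimal set shared by several vertices contributes one to $\mu_{ab}$ and nothing to $|W^*_{=ab}|$. The other terms of (A) cannot compensate for this.

**Theorem 4.** *For every $k\ge2$ there is an unweighted graph $G_k$ on $10k-2$ vertices with $h(G_k)\le4$, $\mathrm{tw}(G_k)\le7$ and $|W^*_{=ab}|\le50$ for all edges $\{a,b\}$, but $\mathrm{qc}(G_k)\ge k-1$.*

For $k=100$, the right-hand sides of (A) and (B) are at most $64$ and $28$, whereas at least $99$ queries are needed. The failure of (B) does not depend on how rays are defined. Since $\mu_{ab}\le|V|$, Theorem 1 gives the correct order $\Theta(k)$ on this family. We prove Proposition 3 and Theorem 4 in Section 5.

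## 4 Discussion

**The original proof.** Finding a cut edge by a hull set and binary search is due to Thiessen and Gärtner [2021], as are the reduction to $\hat W_{=ab}$ and the idea of counting minimal elements. Their algorithm then maintains two sets and recomputes them by extensions and convex hulls after each query. Its analysis has to show that the updates are sound, that each iteration reveals a new label in $W^*_{=ab}$, and that no vertex is left once these labels are known. Our proof replaces the loop and these three arguments by observation (1). It makes no claim about the number of queries used by their loop. We know of no other proof of the bound, and of no earlier counterexample to (A) or (B).

**Related work.** The fact that $v$ shares its label with the vertices of $T(v)$ is not new. Its two directions are used separately in the original proof. It also underlies the equality constraints in the 2-SAT approach of Chepoi [2024] to halfspace separation. That approach is developed by Bressan et al. [2025] for monophonic convexity and by Nair [2026] for geodesic convexity in special graph classes. Bressan et al. [2025] also obtain a query bound for monophonic halfspaces, through a decomposition theorem specific to that convexity. Graphs without a $K_{2,k}$ minor reappear in the online learning results of Thiessen and Gärtner [2022].

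## 5 Proof details

### 5.1 Proof of Proposition 3

We follow the minor construction of Thiessen and Gärtner [2021]. Proceed as in Theorem 1 until a cut edge $\{a,b\}$ is found. Let $A$ be the set of vertices strictly closer to $a$ than to $b$, and define $B$ symmetrically. As $G$ is unweighted, $A\subseteq a/b$ and $B\subseteq b/a$, so these labels are known.

The set $A$ is connected because it contains $I(a,v)$ for each $v\in A$, and similarly $B$ is connected. Let $Q$ consist of the vertices outside $A\cup B$ with neighbours in both sets. Contracting $A$ and $B$ gives a $K_{2,|Q|}$ minor, so $|Q|\le k$. Query $Q$.

For $v\notin A\cup B$, choose $w\in I(a,v)\cap I(b,v)$ farthest from $v$. Like $v$, it is equidistant from $a$ and $b$. The next vertex on a shortest path from $w$ to $a$ lies in $A$, since otherwise it would lie in both intervals and be farther from $v$. Symmetrically, $w$ has a neighbour in $B$. Hence $w\in Q$, and $\lambda(v)=\lambda(w)$ by (1). ∎

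### 5.2 Proof of Theorem 4

The vertices of $G_k$ come in pairs:

- $X_t=\{x_t^0,x_t^1\}$ for $t=\frac12,\frac32,\dots,2k-\frac12$,
- $Y_t=\{y_t^0,y_t^1\}$ for $t=1,2,\dots,2k-1$,
- $Z_t=\{z_t^0,z_t^1\}$ for $t=1,3,\dots,2k-1$.

We write $X,Y,Z$ for the three unions and call $X$ and $Y$ the *rails*. Consecutive pairs of a rail are joined by all four edges. Each $z_t^i$ is adjacent to $x_{t-1/2}^i$, $x_{t+1/2}^i$, $y_t^i$ and $z_t^{1-i}$. There are no further edges. The *position* $p(v)$ of a vertex is its lower index, and its *mate* $v'$ is the other vertex of its pair.

The *excess* of a $u$-$v$-path is its length minus $|p(u)-p(v)|$, so the shortest $u$-$v$-paths are those of least excess. We first collect some properties of the construction.

**Fact.**

1. *Rail edges have excess $0$, $X$-$Z$ edges have excess $\frac12$, and $Y$-$Z$ and $Z$-$Z$ edges have excess $1$. The excess of a path is at least the sum over its edges, with equality if $p$ is monotone along it.*
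2. *Two vertices of one rail are joined within it by a path of excess $0$, unless they are mates. Mates in a rail have distance $2$.*
3. *A vertex $z\in Z$ has a path of excess $1$ to each $y\in Y$ with $p(y)\ne p(z)$. It has a path of excess at most $\frac32$ to each vertex of $X\cup Z$.*
4. *A convex set that contains one pair of a rail contains the whole rail.*

*Proof.* Item 1 follows from the triangle inequality, and item 2 from the definition of the rails. For item 3, reach $y$ by stepping into $Y$ and applying item 2. A target in $X\cup Z$ whose position differs from $p(z)$ by more than $\frac12$ is reached by a monotone path through $X$, with excess at most $1$. Any other target is adjacent to $z$, or is a neighbour of $z'$ in $X$ and is reached with excess $\frac32$. For item 4, mates in a rail are non-adjacent, and the neighbouring pairs consist of common neighbours of theirs. ∎

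**Lemma 5.** *Each set $H_t=Y\cup Z_t$, $t=1,3,\dots,2k-1$, is a halfspace.*

*Proof.* If a set is not convex, some shortest path $P$ has two non-adjacent ends in the set and all its interior vertices outside.

Suppose that $P$ is such a path for $H_t$. Its ends are not both in $Z_t$, which leaves two cases.

- *Both ends are in $Y$.* The first and last edges are $Y$-$Z$ edges. Their ends in $Z$ differ, because a vertex of $Z$ has only one neighbour in $Y$. Between these, $P$ uses a $Z$-$Z$ edge or two $X$-$Z$ edges. Its excess is at least $3$, contradicting Fact 2.
- *One end is in $Z_t$ and the other is $y\in Y$.* Then $P$ leaves $Z_t$ into $X$, returns to $Z$, and finally enters $y$ from some $Z_s$ with $s\ne t$. Its excess is at least $2$ and $p(y)=s\neq t$, contradicting Fact 3.

Now suppose that $P$ is such a path for $V\setminus H_t$.

- *Some end is in $Z\setminus Z_t$.* Its only neighbour in $H_t$ lies in $Y$. So $P$ enters and leaves $Y$ and has excess at least $2$, contradicting Fact 3.
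- *Both ends are in $X$.* They have neighbours in $Z_t$, so they lie in $X_{t-1/2}\cup X_{t+1/2}$. Being non-adjacent, they are mates, and $P$ has length $2$. But mates in $X$ have no common neighbour in $H_t$. ∎

**Lemma 6.** *If $|p(u)-p(v)|\ge4$, then $v'\in\sigma(u,v)$.*

*Proof.* By the symmetry $t\mapsto2k-t$, assume $p(u)<p(v)$. Let $R$ be the rail containing $v$. If $v\in Z$, let $R$ instead be the rail containing $u$, or $X$ if also $u\in Z$.

We build a $u$-$v$-path along which $p$ does not decrease. If $u\in Z$, we step directly into $R$. If $u$ is in the other rail, we follow that rail and cross to $R$ through one vertex of the first $Z_t$ with $t\ge p(u)$. In all cases, including $u\in R$, we are in $R$ at a position of at most $p(u)+\frac32$. We then follow $R$ to $v$. If $v\in Z$, we follow it to the neighbour of $v$ at position $p(v)$ or $p(v)-\frac12$ and step to $v$. The part in $R$ has at least $4-\frac32-\frac12=2$ edges.

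The excess of this path depends only on the sets containing its ends:

| ends | same rail | $X$ and $Z$ | $Y$ and $Z$ | both in $Z$ | $X$ and $Y$ |
|---|---|---|---|---|---|
| excess | $0$ | $\frac12$ | $1$ | $1$ | $\frac32$ |

By Fact 1 no path does better: leaving $X$ costs $\frac12$, leaving $Y$ costs $1$, and a path between non-adjacent vertices of $Z$ pays at least $\frac12$ at each end. So our path is a shortest path.

It remains one if we replace an interior vertex of its part in $R$ by its mate. Hence $\sigma(u,v)$ contains a pair of $R$, and by Fact 4 all of $R$. This settles the case $v\in R$. If $v\in Z$, then $v'$ has a neighbour $r\in R$ that is not adjacent to $v$, so $v'\in I(v,r)\subseteq\sigma(u,v)$. ∎

*Proof of Theorem 4.* There are $5k-1$ pairs and thus $10k-2$ vertices. By Fact 4, the hull of $X_{1/2}\cup Y_1$ contains both rails. Every vertex of $Z$ is a common neighbour of two non-adjacent rail vertices, so $h(G_k)\le4$. The sets $\{v\mid s\le p(v)\le s+1\}$ for $s\in\frac12\mathbb Z$ form a path decomposition with at most four pairs per bag, so $\mathrm{tw}(G_k)\le7$.

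Let $\{a,b\}$ be any edge and let $v\in\hat W_{=ab}$ satisfy $|p(v)-p(a)|\ge5$. Then also $|p(v)-p(b)|\ge4$, and Lemma 6 gives $v'\in T(v)$ and $v\in T(v')$. If $v'$ were in $\sigma(a/b)$, which contains $a$, we would get $v\in\sigma(a,v')\subseteq\sigma(a/b)$, a contradiction. The same applies to $\sigma(b/a)$. Hence $v'\in\hat W_{=ab}$, and by (2) it witnesses $v\notin W^*_{=ab}$.

The positions of $W^*_{=ab}$ therefore lie in an open interval of length $10$. Such an interval holds at most $10+10+5$ pairs, so $|W^*_{=ab}|\le50$.

Finally, let the oracle answer $1$ on $Y$ and $0$ elsewhere. After at most $k-2$ queries, two pairs $Z_s\neq Z_t$ are still untouched. By Lemma 5, the halfspaces $H_s$ and $H_t$ give two different partitions consistent with all answers. Thus $\mathrm{qc}(G_k)\ge k-1$. ∎
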